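# A Short Proof of Penalty Exactness for Nonlinear Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lucidi and Rinaldi on the equivalence between a constrained problem and a family of penalized problems. One chain of inequalities yields both inclusions between the solution sets. The theorem is taken in the form that the original proof uses: the penalty increases away from the feasible set, on a neighborhood where the objective is Hölder continuous. Examples show that the printed statement is false without these two provisions. We then derive the exactness of all the zero-one and integer penalty terms of Lucidi and Rinaldi from one concavity inequality, when the relaxed feasible set is compact and the objective is bounded on it and Lipschitz continuous near the feasible integer points.

**Keywords** exact penalization, integer programming, concave penalty terms.

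## 1 Introduction

An integer program can be turned into a continuous one by dropping the integrality constraints and charging for their violation in the objective. The penalty is called exact if, for all small values of its parameter, the two problems have the same global minimizers.

The idea goes back to Raghavachari [7] for linear zero-one problems, and Giannessi and Niccolucci [5] carried it over to nonlinear ones. Rinaldi [8] introduced further penalty terms for concave problems. Lucidi and Rinaldi [6] proved a general equivalence theorem and used it to treat these terms, and others, for nonlinear objectives. Later families of penalty terms can be found in [3, 10].

A parallel line of work starts from Clarke's penalization by the distance function [2, Proposition 2.4.3]; see [4] for a general theory. Short arguments of this type are given in [1, Lemma 3.1] and sketched in [9, Theorem 5.1]. Both assume that the objective is Lipschitz continuous on the whole relaxed set and that the penalty is a multiple of a fixed function. The theorem of [6] assumes neither.

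Here we simplify the proof of that theorem. Instead of comparing optimal solutions of the two problems, we compute one sublevel set of the penalized objective. The underlying estimates are not new: they are those of [6], and the local one is also the basic estimate of [1, 2, 9]. Our contribution is the shorter argument built on them, together with a single treatment of the penalty terms, which [6] analyzes one at a time. No outside result on penalization is used.

In Section 2, we prove the general theorem and explain the two corrections that its printed statement needs. In Sections 3 and 4, we apply it to zero-one and to general integer problems, with an objective that is bounded on a compact relaxed set and Lipschitz continuous near the feasible points. All references to [6] follow the technical report.

## 2 The Equivalence Theorem

Let $\emptyset\ne W\subseteq X\subset \mathbb R^n$, let $f:\mathbb R^n\to\mathbb R$, and let $\varphi(\cdot,\varepsilon):X\to\mathbb R$ for each $\varepsilon>0$. We compare the problem

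$$\min_{x\in W} f(x) \tag{1}$$

with its penalized version

$$\min_{x\in X} f(x)+\varphi(x,\varepsilon). \tag{2}$$

The assumptions on $\varphi$ below are slightly weaker than those used in [6]; see Remark I.

**Theorem 1** *Let $W$ be compact and let $\|\cdot\|$ be a norm. Suppose that:*

*a) $f$ is bounded on $X$ and, for some open set $A\supset W$ and some $\alpha,L>0$,*

$$|f(x)-f(y)|\le L\|x-y\|^\alpha\qquad\forall\,x,y\in A. \tag{3}$$

*b) $\varphi(\cdot,\varepsilon)$ has a constant value $c(\varepsilon)$ on $W$. Moreover, with $P(x,\varepsilon)=\varphi(x,\varepsilon)-c(\varepsilon)$, there are a set $S$ with $W\subseteq S\subseteq A$ and numbers $\hat\varepsilon>0$, $\hat L>L$ such that:*

*(i) for each $\varepsilon\in(0,\hat\varepsilon]$ and each $x\in S\cap X$, some $z\in W$ satisfies*

$$P(x,\varepsilon)\ge\hat L\|x-z\|^\alpha; \tag{4}$$

*(ii) with the convention $\inf\emptyset=+\infty$,*

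$$\lim_{\varepsilon\to0}\ \inf_{x\in X\setminus S}P(x,\varepsilon)=+\infty. \tag{5}$$

*Then there is $\tilde\varepsilon>0$ such that Problems (1) and (2) have the same global minimizers for all $\varepsilon\in(0,\tilde\varepsilon]$.*

**Proof.** Let $m=\min_W f$, which is attained because $f$ is continuous on the compact set $W$. Since $f$ is bounded on $X$, (5) gives $\tilde\varepsilon\in(0,\hat\varepsilon]$ such that $f+P(\cdot,\varepsilon)>m$ on $X\setminus S$ for all $\varepsilon\in(0,\tilde\varepsilon]$. Fix such an $\varepsilon$.

Let $x\in X$ satisfy $f(x)+P(x,\varepsilon)\le m$. Then $x\in S\subseteq A$, so (3) and (4) give a point $z\in W$ with

$$m\ \ge\ f(x)+P(x,\varepsilon)\ \ge\ f(z)+(\hat L-L)\|x-z\|^\alpha\ \ge\ m. \tag{6}$$

Equality holds throughout, so $x=z$ and $f(z)=m$. Thus $f+P(\cdot,\varepsilon)$ equals $m$ at the solutions of (1), where $P$ vanishes, and exceeds $m$ everywhere else in $X$. It differs from the objective of (2) by a constant. □

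The proof in [6] treats the two inclusions separately and uses three arguments by contradiction. The last of them presupposes that (2) has a solution, although $f+\varphi$ need not be lower semicontinuous. Here (6) gives both inclusions and the existence of a solution at once.

**Remark I (the hypotheses of [6]).** Theorem 1 of [6] assumes that $W$ and $X$ are compact, that a) holds, and that $\varphi(\cdot,\varepsilon)$ is constant on $W$. It also requires $\hat\varepsilon>0$, $\hat L>L$, an open set $S\supset W$ and a point $\bar x\notin S$ such that:

- $|\varphi(x,\varepsilon)-\varphi(z,\varepsilon)|\ge\hat L\|x-z\|^\alpha$ for all $z\in W$, $x\in S\cap(X\setminus W)$ and $\varepsilon\in(0,\hat\varepsilon]$;
- $P(\bar x,\varepsilon)\to+\infty$ as $\varepsilon\to0$, and $\varphi(x,\varepsilon)\ge\varphi(\bar x,\varepsilon)$ for all $x\in X\setminus S$ and $\varepsilon>0$.

At its inequality (11), the proof in [6] uses the first condition *without the absolute value*, and it *takes $S\subseteq A$*. With these two provisions, the first condition implies (i), where we choose $z=x$ if $x\in W$. The second implies (ii), since the infimum in (5) is at least $P(\bar x,\varepsilon)$. Hence Theorem 1 contains the result of [6] for every $\alpha>0$. It also covers the variant in which (4) is required for each $z\in W$ only on a neighborhood $S(z)\subseteq A$, with $S=\bigcup_z S(z)$.

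**Remark II (neither provision can be dropped).** Take

$$W=\{0\},\quad X=\{0,1,2\},\quad S=(-1,2),\quad \bar x=2,\quad \alpha=L=1,\quad \hat L=2,$$

and consider two examples.

1. Let $A=\mathbb R$, $f=0$ and $\varphi(x,\varepsilon)=-2x+x(x-1)/\varepsilon$. Here $S\subseteq A$, but the first condition holds only with the absolute value.
2. Let $A=(-\frac12,\frac12)$, $f(1)=-3$, $f=0$ elsewhere, and $\varphi(x,\varepsilon)=2x+x(x-1)/\varepsilon$. Here the first condition holds without the absolute value, but $S\not\subseteq A$.

Both examples satisfy all the printed hypotheses. In both, for every $\varepsilon$, the objective of (2) is zero at $x=0$ and negative at $x=1$. So the printed statement needs the correction.

The inclusion $S\subseteq A$ can, however, be traded for a larger $\hat L$. Let $\omega=\sup_X f-\inf_X f$, and let $r>0$ be such that $A$ contains all points at distance less than $r$ from $W$. Then $|f(x)-f(z)|\le\omega r^{-\alpha}\|x-z\|^\alpha$ for $x\in X\setminus A$ and $z\in W$. The same proof therefore works for any $S\supseteq W$ when $\hat L>\max\{L,\omega r^{-\alpha}\}$.

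## 3 Concave Penalty Terms for Zero-one Problems

Given $T\subseteq\mathbb R^n$, consider the problem

$$\min\{f(x):\ x\in T\cap\{0,1\}^n\} \tag{7}$$

and its continuous counterpart

$$\min\{f(x)+\varphi(x,\varepsilon):\ x\in T\cap[0,1]^n\}. \tag{8}$$

The five penalty terms (20)–(24) of [6] have the form

$$\varphi(x,\varepsilon)=\sum_{i=1}^n\big[h_\varepsilon(x_i)+h_\varepsilon(1-x_i)\big], \tag{9}$$

where $h_\varepsilon(t)$ is one of

$$\log(t+\varepsilon),\qquad -(t+\varepsilon)^{-p},\qquad \frac{1-e^{-\beta t}}{\varepsilon},\qquad \frac{(t+\varepsilon)^q}{\varepsilon},\qquad \frac{1}{\varepsilon(1+e^{-\beta t})}, \tag{10}$$

with $p,\beta>0$ and $0<q<1$. All five are increasing and concave on $[0,\infty)$. For the last one, note that $u(t)=(1+e^{-\beta t})^{-1}$ satisfies $u''=\beta^2u(1-u)(1-2u)<0$ for $t>0$. As $\varepsilon\to0$, they behave in one of two ways.

- **(A)** For the first two, $h_\varepsilon(0)\to-\infty$, while $h_\varepsilon(t)$ has a finite limit for each $t>0$.
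- **(B)** For the last three, $\varepsilon h_\varepsilon$ converges pointwise on $[0,\infty)$ to a strictly increasing, strictly concave function $u$, namely $1-e^{-\beta t}$, $t^q$ or $(1+e^{-\beta t})^{-1}$.

The next lemma serves both this section and the following one. For nonempty finite sets $D_1,\dots,D_n\subset\mathbb R$, write

$$D=D_1\times\dots\times D_n,\qquad \delta_i(x)=\min_{d\in D_i}|x_i-d|.$$

**Lemma 1** *Let $X$ be compact, let $W=X\cap D$ be nonempty, and let $f$ satisfy a) with $\alpha\ge1$. Let $R>0$ bound all the $\delta_i$ on $X$. Suppose that the functions $g_\varepsilon:[0,R]\to\mathbb R$ are concave and that*

$$\Delta(\varepsilon):=g_\varepsilon(R)-g_\varepsilon(0)\to+\infty\quad\text{as }\varepsilon\to0.$$

*Then the conclusion of Theorem 1 holds for $\varphi(x,\varepsilon)=\sum_{i=1}^n g_\varepsilon(\delta_i(x))$.*

**Proof.** We use the $\ell_1$ norm, which affects only the constant $L$ in a). On $W$, the penalty has the constant value $c(\varepsilon)=ng_\varepsilon(0)$. For $x\in X$, let $z(x)$ be a nearest point of $D$. A concave function lies above its chord, so

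$$P(x,\varepsilon)\ \ge\ \frac{\Delta(\varepsilon)}R\sum_{i=1}^n\delta_i(x)\ =\ \frac{\Delta(\varepsilon)}R\,\|x-z(x)\|_1. \tag{11}$$

The set $D$ is finite, $A$ is open and $X$ is closed. Hence there is $\rho\in(0,1]$ such that the open ball of radius $\rho$ about each $z\in D$ lies in $A$ if $z\in W$, and misses $X$ otherwise. Put

$$S=\{x\in X:\ \|x-z(x)\|_1<\rho\}.$$

Then $W\subseteq S\subseteq A$, and $z(x)\in W$ for all $x\in S$. Since $t\ge t^\alpha$ on $[0,1]$, inequality (11) gives (4) with $\hat L=L+1$ as soon as $\Delta(\varepsilon)\ge R(L+1)$. On $X\setminus S$ it then gives $P(x,\varepsilon)\ge\rho\Delta(\varepsilon)/R$, which implies (5). So Theorem 1 applies. □

**Proposition 1** *Let $X=T\cap[0,1]^n$ be closed, let $W=T\cap\{0,1\}^n$ be nonempty, and let $f$ satisfy a) with $\alpha\ge1$. For each penalty term (9)–(10), Problems (7) and (8) have the same global minimizers for all sufficiently small $\varepsilon>0$.*

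**Proof.** Take $D_i=\{0,1\}$, $R=\frac12$ and $g_\varepsilon(t)=h_\varepsilon(t)+h_\varepsilon(1-t)$. This function is concave and symmetric about $\frac12$, so (9) equals $\sum_i g_\varepsilon(\delta_i(x))$. Moreover,

$$\Delta(\varepsilon)=2h_\varepsilon(\tfrac12)-h_\varepsilon(0)-h_\varepsilon(1).$$

In case (A), this tends to $+\infty$ because $h_\varepsilon(0)\to-\infty$. In case (B), it does so because $\varepsilon\Delta(\varepsilon)\to2u(\frac12)-u(0)-u(1)>0$. Lemma 1 gives the result. □

The quadratic penalty of [5] is covered in the same way, with $g_\varepsilon(t)=t(1-t)/\varepsilon$ and $\Delta(\varepsilon)=1/(4\varepsilon)$.

## 4 Concave Penalty Terms for General Integer Problems

Now let $D_1,\dots,D_n$ be nonempty finite sets of integers. We compare

$$\min\{f(x):\ x\in T\cap D\} \tag{12}$$

with

$$\min\Big\{f(x)+\sum_{i=1}^n\min_{d\in D_i}h_\varepsilon(|x_i-d|):\ x\in T\Big\}. \tag{13}$$

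The first two functions in (10) give the penalty terms (62) and (69) of [6].

**Proposition 2** *Let $X=T$ be compact, let $W=T\cap D$ be nonempty, and let $f$ satisfy a) with $\alpha\ge1$. For each $h_\varepsilon$ in (10), Problems (12) and (13) have the same global minimizers for all sufficiently small $\varepsilon>0$.*

**Proof.** As $h_\varepsilon$ is increasing, the penalty term equals $\sum_i h_\varepsilon(\delta_i(x))$. Let $R>0$ bound all the $\delta_i$ on $T$. In both cases (A) and (B), we have $h_\varepsilon(R)-h_\varepsilon(0)\to+\infty$. Apply Lemma 1 with $g_\varepsilon=h_\varepsilon$. □

**Remark III (the assumptions of the propositions).** The corresponding propositions in [6] place no restriction on $\alpha$, but their proofs verify (4) with exponent one, and they fail for $0<\alpha<1$. To see this, take $n=1$, $T=[0,1]$, $D=\{0,1\}$ and $f(x)=-|x(1-x)|^\alpha$. This function satisfies a) on $A=(-1,2)$, and $0$ solves the integer problem. For every fixed $\varepsilon$, each penalty term above has $P(x,\varepsilon)=O(x)$ as $x\downarrow0$. Hence $f(x)+P(x,\varepsilon)<0$ for small $x>0$, and $0$ does not solve the penalized problem.

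The closedness of $X$ in Proposition 1, which [6] needs in order to apply its theorem, cannot be dropped either. For $T=[0,1)$ and $f(x)=-x$, the only solution of (7) is $0$, whereas $f(x)+P(x,\varepsilon)\to-1$ as $x\uparrow1$ for every $\varepsilon$.
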